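\documentclass[10pt]{article}
\usepackage{enumerate,amsmath,amsfonts,amssymb,amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Privacy Amplification Against Abstract Storage Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abstract storage device reveals only part of its state, but lets the reader choose which part. We ask how many key bits are lost in privacy amplification if the adversary holds a finite device $D$ of this kind and reads it after learning the hash function.

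We introduce the \emph{hashing cost} $\kappa(D)$, which is given by a semidefinite program and is additive under direct products, even if the factors are read adaptively. Every two-universal family extracts $n-\kappa(D)-2\log(1/\varepsilon)$ bits with error $\varepsilon$ from a uniform $n$-bit string. For every nontrivial $D$ and all $\varepsilon$ below a threshold depending on $D$, no family of $\F$-linear maps improves on this by more than a universal constant. In contrast, four-wise independent hashing loses only the storage capacity $C(D)$ in place of $\kappa(D)$, provided the key is at least twice as long as the state. We also prove that $\kappa(D)>C(D)$ unless $D$ is equivalent to an ordinary memory. Thus, for long keys and sufficiently small errors, linear hashing is suboptimal against many copies of any other device.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

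Privacy amplification turns a partially secret string into a shorter secret key by means of a public random hash function. Suppose the string consists of $n$ uniform bits, about which an adversary has stored $c$ bits. Then two-universal hashing yields $n-c-2\log(1/\varepsilon)$ key bits with error $\varepsilon$~\cite{ILL89,BBCM95}, and this is essentially optimal~\cite{RT00}. The same key length is achieved against $c$ qubits, although the measurement may now depend on the hash function~\cite{KMR05,RK05}; see~\cite{RT26,RC26} for recent sharp forms of the quantum bounds. In both settings, a random linear map is therefore essentially as good as any hash function.

K\"onig, Maurer and Tessaro~\cite{KMT07} isolated the freedom to choose a measurement in a combinatorial model. An \emph{abstract storage device} (ASD) is a set of states with a family of partitions, one of which may be read. They motivate the model by privacy amplification and by a game in which a linear predicate of a stored string must be guessed. Their results, however, concern reducibility and factorization. The security criterion for such devices is defined in~\cite{KMR05}, where it is evaluated for classical and quantum memories.

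How many key bits does a given ASD cost, and is linear hashing still optimal? The known bounds place the cost between two quantities of~\cite{KMT07}: the storage capacity $C(D)$, which measures what one read can return, and the state complexity $\sigma(D)$, which measures the whole state. Consider $m$ cells, each holding two bits of which only one can be read. Then the two bounds are $m$ and $2m$. We shall see that linear hashing loses $m\log 3$ bits, whereas four-wise independent hashing loses only $m$ bits if the key has length at least $3m$. The purpose of this paper is to find the corresponding quantities for every device.

Several of our tools have a history. The quantity which replaces $\log 3$ comes from a variant of the factorization norm $\gamma_2$, used in communication complexity by Linial and Shraibman~\cite{LS09}. Its product rule is proved by duality, as in~\cite{Lov79,LSS08}. Recovering parities from a few stored bits is a known data structure problem (cf.~\cite{dW09}). The link between vector-valued Fourier transforms and Euclidean structure goes back to Kwapie\'n~\cite{Kwa72}, and Hinrichs~\cite{Hin01} showed that the corresponding norms of operators are not uniformly equivalent at a given size of the transform. Finally, higher independence has been used to extract from seed-dependent or correlated sources~\cite{TV00,KPSY09}.

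\subsection{Contributions and Outline}

Section~\ref{sec:cost} introduces the hashing cost $\kappa(D)$. It is order-preserving and additive, and it lies between $C(D)$ and $\sigma(D)$. It equals $C(D)$ only if $D$ is equivalent to a perfect device.

In Section~\ref{sec:universal}, we show that two-universal hashing from $n$ uniform bits to $t$ bits has error at most $2^{(t+\kappa(D)-n)/2}$. For nontrivial $D$, some two-universal family attains this bound up to a universal factor, once $n-t$ exceeds an explicit threshold which is logarithmic in the size of $D$.

Section~\ref{sec:linear} contains our main converse. For nontrivial $D$ and sufficiently large $n-t$, \emph{every} family of linear or affine maps over $\F$ has at least this error, up to a universal factor. The device need not have any algebraic structure. The threshold on $n-t$ given by our proof is very large, but it grows only linearly with the number of copies of $D$ if we give up an arbitrarily small part of the cost per copy. For devices with linear read operations, the cost $\kappa(D)$ is incurred already at constant error.

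In Section~\ref{sec:four}, we prove that four-wise independence replaces $\kappa(D)$ by $C(D)$ when $t\ge 2\sigma(D)-C(D)$, and that this is optimal up to a universal factor for nontrivial $D$ and $t\le n-C(D)$.

Notation is fixed in Section~\ref{sec:prelim}, and an auxiliary lemma on the Walsh transform is proved in Appendix~\ref{app:walsh}.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary. An ASD $D=(\St,\Pi)$ consists of a finite nonempty set $\St$ of states and a nonempty set $\Pi$ of partitions of $\St$. Reading $\pi\in\Pi$ returns the block containing the state. The device is \emph{nontrivial} if some $\pi$ has at least two blocks. The \emph{perfect} device $C_r$ has $r$ states and the partition into singletons. The \emph{direct product} $D\times D'$ has state space $\St\times\St'$ and all partitions $\pi\times\pi'$, and $D^m$ is the product of $m$ copies of $D$.

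We write $D\le D'$ if there is a map $\phi:\St\to\St'$ such that every $\pi\in\Pi$ is refined by the preimage under $\phi$ of some $\pi'\in\Pi'$. Two devices are \emph{equivalent} if this holds in both directions. The \emph{storage capacity} is $C(D)=\max_\pi\log|\pi|$. The \emph{state complexity} $\sigma(D)$ is the logarithm of the least number of states of an equivalent device. Both are additive under direct products, and $C_{2^{C(D)}}\le D\le C_{2^{\sigma(D)}}$~\cite{KMT07}.

Let $e_s$ be the unit vector of $s\in\St$, and let $\one_\B$ be the indicator vector of $\B\subseteq\St$. For $z\in\mathbb{C}^\St$, put
\[
 z(\B)=\sum_{s\in\B}z_s,\qquad \|z\|_\pi=\sum_{\B\in\pi}|z(\B)|,\qquad \|z\|_D=\max_{\pi\in\Pi}\|z\|_\pi .
\]
We write $M\succeq M'$ if $M-M'$ is positive semidefinite.

A \emph{hash family} is a random function $h:\F^n\to\F^t$, where $1\le t\le n$. It is \emph{two-universal} if $\Pr[h(x)=h(x')]\le2^{-t}$ for $x\ne x'$. It is \emph{four-wise independent} if its values at up to four distinct points are independent and uniform. It is \emph{affine} if every function in its support is affine over $\F$.

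Let $X$ be independent of $h$, with distribution $p$ on $\F^n$. As usual, $H_2(X)=-\log\sum_xp(x)^2$ and $H_\infty(X)=-\log\max_xp(x)$. The adversary stores $\phi(X)\in\St$, learns $h$, and then reads a partition of her choice. Following~\cite{KMR05}, the \emph{error} is the expected statistical distance of $h(X)$ from uniform, given her view. With
\[
 z_y=\sum_xp(x)\bigl([h(x)=y]-2^{-t}\bigr)e_{\phi(x)}\qquad(y\in\F^t),
\]
where $[\cdot]$ is the indicator of a statement, it equals
\[
 d_X(h,D)=\max_\phi\ \Ex_h\max_{\pi\in\Pi}\ \frac12\sum_y\|z_y\|_\pi .
\]
We omit the subscript if $X$ is uniform. Randomized encodings do not help, by convexity, and $D\le D'$ implies $d_X(h,D)\le d_X(h,D')$. A map is \emph{balanced} if all points of its codomain have equally many preimages. For every balanced $u:\F^t\to\{\pm1\}$, the triangle inequality gives
\begin{equation}\label{eq:bit}
 \sum_y\|z_y\|_\pi\ge\Bigl\|\sum_xp(x)\,u(h(x))\,e_{\phi(x)}\Bigr\|_\pi .
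\end{equation}

Finally, let $\chi_a(x)=(-1)^{\langle a,x\rangle}$. The \emph{Walsh transform} of a scalar or vector-valued function on $\F^g$ is $Wf(a)=2^{-g/2}\sum_x\chi_a(x)f(x)$. It is a unitary involution of $L^2(\F^g)$, which we norm by $\|f\|^2=\Ex_x|f(x)|^2$. A \emph{phase function} is a function whose values are complex numbers of modulus one.

\section{The Hashing Cost}
\label{sec:cost}

\subsection{Definition}

Two-universality controls only second moments. We therefore look for a single quadratic form which bounds all read operations at once.

\begin{definition}
A real symmetric matrix $Q$ indexed by $\St$ \emph{dominates} a partition $\pi$ if there are weights $\nu(\B)>0$ with $\sum_{\B\in\pi}\nu(\B)\le1$ such that
\[
 Q\succeq\sum_{\B\in\pi}\frac{\one_\B\one_\B^\top}{\nu(\B)} .
\]
Let $\Gamma(D)$ be the minimum of $\max_sQ_{ss}$ over all $Q$ which dominate every $\pi\in\Pi$. The \emph{hashing cost} of $D$ is $\kappa(D)=\log\Gamma(D)$.
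\end{definition}

The minimum exists, since a bound on the diagonal bounds all entries of $Q$ and keeps the weights away from zero. It is the value of a semidefinite program of size polynomial in $|\St|$ and $|\Pi|$, because $q\ge1/\nu$ is a $2\times2$ semidefinite constraint. We shall also need the dual form.

\begin{lemma}\label{lem:dual}
We have $\Gamma(D)=\max\sum_{\pi\in\Pi}c_\pi^2$, where $c_\pi=\sum_{\B\in\pi}(\one_\B^\top Y_\pi\one_\B)^{1/2}$, and the maximum is over distributions $P$ on $\St$ and matrices $Y_\pi\succeq0$ with $\sum_\pi Y_\pi=\diag P$.
\end{lemma}
\begin{proof}
We minimize $\gamma$ subject to $Q_{ss}\le\gamma$ and $Q\succeq\sum_\B q_{\pi,\B}\one_\B\one_\B^\top$, where each $q_\pi$ ranges over the convex set of positive vectors with $\sum_\B1/q_{\pi,\B}\le1$. The constraints are strictly feasible, so strong duality holds and the dual optimum is attained. Let $P(s)\ge0$ and $Y_\pi\succeq0$ be the multipliers. The Lagrangian is bounded below in $\gamma$ and $Q$ only if $\sum_sP(s)=1$ and $\sum_\pi Y_\pi=\diag P$. Its infimum is then $\sum_\pi\inf_{q_\pi}\sum_\B q_{\pi,\B}\one_\B^\top Y_\pi\one_\B$, which equals $\sum_\pi c_\pi^2$ by the Cauchy--Schwarz inequality.
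\end{proof}

Requiring only $\sum_\pi Y_\pi\preceq\diag P$ gives the same maximum, since the slack can be added to any $Y_\pi$.

\subsection{Reducibility and Direct Products}

The \emph{adaptive product} of $D_1,\ldots,D_m$ has the same states as their direct product. Its partitions are induced by all strategies which read each factor once, choosing the next factor and its partition in view of the earlier answers. It has the same capacity and state complexity as the direct product, since a strategy has at most $\prod_i2^{C(D_i)}$ outcomes and separates no new pair of states.

\begin{theorem}\label{thm:cost}
The hashing cost has the following properties.
\begin{enumerate}[(i)]
\item If $D\le D'$, then $\kappa(D)\le\kappa(D')$.
\item Both the direct and the adaptive product of $D_1,\ldots,D_m$ have hashing cost $\sum_i\kappa(D_i)$.
\item $C(D)\le\kappa(D)\le\sigma(D)$. Moreover, $\kappa(D)=C(D)$ if and only if $D$ is equivalent to a perfect device.
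\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $Q'$ be optimal for $D'$, and put $Q_{ss'}=Q'_{\phi(s)\phi(s')}$. Then $Q$ dominates the preimage of every partition of $D'$. It also dominates all coarser partitions, as $a^2/\nu+b^2/\nu'\ge(a+b)^2/(\nu+\nu')$.

For (ii), tensor products of solutions in Lemma~\ref{lem:dual} satisfy $c_{\pi\times\pi'}=c_\pi c_{\pi'}$. Hence the direct product costs at least $\sum_i\kappa(D_i)$. By (i), it remains to show that $Q_1\otimes\cdots\otimes Q_m$ dominates every adaptive strategy if $Q_i$ is optimal for $D_i$. Suppose that the strategy first reads $\pi$ on $D_1$, say, and on answer $\B$ continues with a strategy inducing the partition $\rho_\B$ on the other factors. Put $Q'=Q_2\otimes\cdots\otimes Q_m$. By induction,
\[
 Q_1\otimes Q'\succeq\sum_{\B\in\pi}\frac{\one_\B\one_\B^\top}{\nu(\B)}\otimes Q'
 \succeq\sum_{\B\in\pi}\sum_{\B'\in\rho_\B}\frac{\one_{\B\times\B'}\one_{\B\times\B'}^\top}{\nu(\B)\nu_\B(\B')},
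\]
and the weights on the right sum to at most one.

For (iii), note that $Q_{ss}\ge1/\nu(\B)$ for $s\in\B$. Together with the choice $Q=rI$, this gives $\Gamma(C_r)=r$, and the inequalities follow from (i). Now suppose that $\Gamma(D)=|\pi|=r$ for some $\pi\in\Pi$, and let $Q$ be optimal. All weights for $\pi$ are at least $1/r$, hence equal to $1/r$. The positive semidefinite matrix $Q-r\sum_{\B\in\pi}\one_\B\one_\B^\top$ then has zero diagonal, and so it vanishes. Thus $Q(e_s-e_{s'})=0$ whenever $s$ and $s'$ share a block of $\pi$, and no partition dominated by $Q$ separates such states. Therefore $\pi$ refines every member of $\Pi$, and $D$ is equivalent to $C_r$. The converse follows from (i).
\end{proof}

\subsection{Examples}
\label{sec:examples}

\paragraph{Devices with linear reads.}
Suppose that $\St=\F^k$ and that every $\pi\in\Pi$ consists of the cosets of a subspace. Let $\set{A}_\pi$ be the set of all $b$ such that $\chi_b$ is constant on the blocks of $\pi$, and let $\set{A}=\bigcup_\pi\set{A}_\pi$. Then $\Gamma(D)=|\set{A}|$. Indeed, $\sum_{b\in\set{A}_\pi}\chi_b\chi_b^\top=|\pi|\sum_{\B\in\pi}\one_\B\one_\B^\top$, so $Q=\sum_{b\in\set{A}}\chi_b\chi_b^\top$ is feasible. Conversely, assign each $b\in\set{A}$ to one $\pi$ with $b\in\set{A}_\pi$. Let $Y_\pi$ be the sum of $4^{-k}\chi_b\chi_b^\top$ over the $b$ assigned to $\pi$, and let $P$ be uniform. Then $c_\pi^2$ is the number of these $b$.

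In particular, the projective device $P_k$, which reveals one of $k$ bits, has hashing cost $\log(k+1)$. The linear device $L_k$, which reveals any one parity of $k$ bits, has hashing cost $k$. Both have capacity $1$ and state complexity $k$.

\paragraph{Equality tests.}
Let $D$ have $k\ge4$ states, and let the $i$-th read tell whether the state is $i$. Then $\Gamma(D)=c^2$ with $c=3-4/k$. To see this, let $f_i$ be the columns of $M=\one\one^\top-2I$. The matrix $|M|=(M^2)^{1/2}$ has constant diagonal $c$, and we take $Q=c|M|$. Domination of the $i$-th read means that the $2\times2$ matrix $K=(\one_\B^\top Q^{-1}\one_{\B'})$ satisfies $K\preceq\diag\nu$. This holds if $\nu$ consists of the absolute row sums of $K$, whose total is $\max\{f_i^\top Q^{-1}f_i,\one^\top Q^{-1}\one\}=1$. For the lower bound, take $Y_i=o_io_i^\top/k$, where $o_i$ are the columns of the orthogonal matrix $M|M|^{-1}$, and use $\langle o_i,f_i\rangle=c$.

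\section{Two-Universal Hashing}
\label{sec:universal}

The following theorem is a leftover hash lemma for ASD's, together with a matching example. By Theorem~\ref{thm:cost}, its first part holds for $m$ adaptively read copies of $D$ with $m\kappa(D)$ in place of $\kappa(D)$.

\begin{theorem}\label{thm:universal}
Let $D=(\St,\Pi)$ be an ASD.
\begin{enumerate}[(i)]
\item Every two-universal $h$ satisfies $d_X(h,D)\le2^{(t+\kappa(D)-H_2(X))/2}$.
\item If $D$ is nontrivial and $n-t\ge\log(|\St|^2|\Pi|)$, then some two-universal $h$ satisfies $d(h,D)\ge2^{-5}\cdot2^{(t+\kappa(D)-n)/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Gamma=\Gamma(D)$. For (i), let $Q$ be optimal. The Cauchy--Schwarz inequality gives $\|z\|_D^2\le z^\top Qz$ for real $z$. Hence, for an optimal encoding $\phi$,
\[
 4\,d_X(h,D)^2\le2^t\,\Ex_h\sum_yz_y^\top Qz_y
 =2^t\sum_{x,x'}p(x)p(x')\lambda_{xx'}Q_{\phi(x)\phi(x')},
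\]
where $\lambda_{xx'}=\Pr[h(x)=h(x')]-2^{-t}$. The matrix $\lambda$ is a Gram matrix whose off-diagonal entries are nonpositive. From $p^\top\lambda p\ge0$ we obtain $\sum_{x\ne x'}p(x)p(x')|\lambda_{xx'}|\le\sum_xp(x)^2$. Since $|Q_{ss'}|\le\Gamma$, the right-hand side above is at most $2^{t+1}\Gamma\sum_xp(x)^2$, which proves (i).

For (ii), put $g=n-t+1$ and $N=2^g$, so that $N\ge2|\St|^2|\Pi|\ge4|\St|$. Let $P$ and $Y_\pi$ be optimal in Lemma~\ref{lem:dual}. Choose $\pi$ with probability $\mu(\pi)=(c_\pi^2/\Gamma+1/|\Pi|)/2$. Put $Z=\mu(\pi)^{-1/2}Y_\pi^{1/2}\xi$, where $\xi$ is uniform on $\{\pm1\}^\St$. Then
\[
 \Ex ZZ^\top=\diag P,\qquad Z_s^2\le2|\Pi||\St|P(s),\qquad
 \Ex\|Z\|_D\ge\sum_\pi\frac{\sqrt{\mu(\pi)}\,c_\pi}{\sqrt2}\ge\frac{\sqrt\Gamma}2 .
\]
The last estimate uses Khintchine's inequality $\Ex|\sum_sa_s\xi_s|\ge(\sum_sa_s^2/2)^{1/2}$~\cite{Sza76}.

Since $N\ge4|\St|$, there is $\phi:\F^g\to\St$ whose fibers have even sizes $N_s\ge\frac N4(P(s)+1/|\St|)$. Note that $N_s\ge\frac N2\sqrt{P(s)/|\St|}\ge\sqrt N|Z_s|/4$. Given $Z$, round the numbers $\sqrt NZ_s/4$ to neighboring even integers $U_s$, independently and without bias. Then $|U_s|\le N_s$ and $\Ex U_s^2\le NP(s)/16+1\le N_s$, while $\Ex U_sU_{s'}=0$ for $s\ne s'$.

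Choose $h_0:\F^g\to\F$ uniformly subject to the condition that $(-1)^{h_0}$ has sum $U_s$ on the fiber of $s$, for all $s$. For $x\ne x'$, the expectation of $(-1)^{h_0(x)+h_0(x')}$ is zero if the points lie in different fibers. If both lie in the fiber of $s$, it is $(\Ex U_s^2-N_s)/(N_s^2-N_s)\le0$. Thus $h_0$ is two-universal. So is
\[
 h(x,x'')=(h_0(x),\,x''+r(x)),\qquad x\in\F^g,\quad x''\in\F^{t-1},
\]
where $r$ is an independent uniformly random function. The adversary stores $\phi(x)$. Applying \eqref{eq:bit} to the first key bit, and then Jensen's inequality to the rounding, we get $d(h,D)\ge\Ex\|U\|_D/(2N)\ge\sqrt{\Gamma/N}/16$.
\end{proof}

\section{Linear Hashing}
\label{sec:linear}

The family in Theorem~\ref{thm:universal}(ii) was tailored to the device. We now show that the same cost is incurred by every affine family, such as random matrices, Toeplitz matrices, or truncated multiplication in $\mathbb{F}_{2^n}$.

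\begin{theorem}\label{thm:linear}
Let $D$ be a nontrivial ASD. The following bounds hold for all affine hash families $h:\F^n\to\F^t$.
\begin{enumerate}[(i)]
\item There is $g_0$, depending only on $D$, such that $n-t\ge g_0$ implies
\[
 d(h,D)\ge2^{-8}\cdot2^{(t+\kappa(D)-n)/2}.
\]
\item For every $\delta>0$ there is $c$, depending only on $D$ and $\delta$, such that $m\ge1$ and $n-t\ge cm$ imply
\[
 d(h,D^m)\ge2^{-8}\cdot2^{(t+m(\kappa(D)-\delta)-n)/2}.
\]
\item If $D$ has linear reads and $t\ge n-\kappa(D)+1$, then $d(h,D)\ge1/6$.
\end{enumerate}
\end{theorem}

We first reduce the theorem to the guessing game of~\cite{KMT07}. A uniform $x\in\F^g$ is encoded in $D$, and a uniformly chosen nonzero linear predicate of $x$ must be guessed. The best success probability is $(1+\beta_g(D))/2$, where
\[
 \beta_g(D)=\max_\phi\ \Ex_{a\ne0}\bigl\|\Ex_x\chi_a(x)e_{\phi(x)}\bigr\|_D .
\]

\begin{lemma}\label{lem:game}
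Every affine $h$ satisfies $d(h,D)\ge\beta_g(D)/2$, where $g=n-t+1$.
\end{lemma}
\begin{proof}
Let $\phi$ be optimal for the game. The adversary stores $\phi(Lx)$, where $L:\F^n\to\F^g$ is a uniformly random linear surjection. It suffices to prove the bound on average over $L$ for each fixed $h(x)=Ax+b$.

If $A$ is not surjective, some balanced $u$ is constant on the range of $h$, and \eqref{eq:bit} gives distance at least $1/2$. Otherwise, since $t+g>n$, there are nonzero $a\in\F^g$ for which $a^\top L$ lies in the row space of $A$. Choose one of them uniformly. The distribution of $L$ is invariant under invertible maps of $\F^g$, so $a$ is uniform among all nonzero vectors. Moreover, $\chi_a(Lx)=u(h(x))$ for a balanced $u$, and $Lx$ is uniform for every $L$. The claim follows from \eqref{eq:bit}.
\end{proof}

It is convenient to let the writer attach a phase to the state. Writing $e_\phi$ for the function $x\mapsto e_{\phi(x)}$, we define
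\[
 v_g(D)=\max_{\phi,w}\ \Ex_a\bigl\|W(w\,e_\phi)(a)\bigr\|_D ,
\]
where $\phi:\F^g\to\St$, and $w$ is a phase function on $\F^g$. To bound this quantity from below, we use the following auxiliary fact, whose proof is deferred to Appendix~\ref{app:walsh}.

\begin{lemma}\label{lem:walsh}
Let $k\ge2$, let $R$ be an orthogonal operator on the real functions on $\F^k$, and let $\eta>0$. There are an integer $g$, balanced maps $\phi,\psi:\F^g\to\F^k$, and phase functions $w,w'$ on $\F^g$ such that, for all real $f$,
\[
 \bigl\|W\bigl(w\cdot(f\circ\phi)\bigr)-w'\cdot\bigl((Rf)\circ\psi\bigr)\bigr\|\le\eta\|f\| .
\]
\end{lemma}

\begin{lemma}\label{lem:phases}
For all ASD's $D$ and $D'$, the following hold.
\begin{enumerate}[(i)]
\item $v_0(D)=1$, $\ v_{g+1}(D)\ge v_g(D)$, and $v_{g+g'}(D\times D')\ge v_g(D)v_{g'}(D')$.
\item $\beta_g(D)\ge2^{-g/2}(v_g(D)-1)/4$ for $g\ge1$.
\item $v_g(D)\ge0.79\sqrt{\Gamma(D)}$ for all sufficiently large $g$.
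\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows by taking tensor products. Here we use $\|z\otimes z'\|_{D\times D'}=\|z\|_D\|z'\|_{D'}$, and the fact that both $(1,\mathrm{i})$ and its Walsh transform are phase functions on $\F$.

For (ii), let $\phi$ and $w$ be optimal, fix a state $s_0$, and put $F=w\,(e_\phi-e_{s_0})$. Since $\Ex_a|Ww(a)|\le1$, we have $\Ex_a\|WF(a)\|_D\ge v_g(D)-1$. Multiplying $w$ by a character translates $WF$. We may therefore assume that $\|WF(a)\|_D$ is smallest at $a=0$, so that the same bound holds for the average over $a\ne0$. Write $w=\sum_{j=0}^3\mathrm{i}^jw_j$ with $0\le w_j\le1$. Each function $e_{s_0}+w_j(e_\phi-e_{s_0})$ is a convex combination of functions $e_{\phi'}$, and the transform of a constant vanishes at $a\ne0$. Hence $\Ex_{a\ne0}\|WF(a)\|_D\le4\cdot2^{g/2}\beta_g(D)$.

For (iii), take an optimal solution in Lemma~\ref{lem:dual}. We may assume that $Y_\pi=0$ whenever $c_\pi=0$, by adding such matrices to another one. Choose $\pi$ with probability $\mu(\pi)=c_\pi^2/\Gamma(D)$, and then a centered Gaussian vector $Z$ with covariance $Y_\pi/\mu(\pi)$. Then $\Ex ZZ^\top=\diag P$. A standard Gaussian has mean absolute value greater than $0.797$, so
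\[
 \Ex\|Z\|_D\ge0.797\sum_\pi\sqrt{\mu(\pi)}\,c_\pi=0.797\sqrt{\Gamma(D)} .
\]

Realize $Z$ as a function on $[0,1]$, and identify $\F^k$ with the dyadic intervals of length $2^{-k}$. Choose maps $\phi_k$ from $\F^k$ to the support of $P$ whose distributions tend to $P$. For $s$ in this support, average $Z_s$ over the dyadic intervals, apply Gram--Schmidt orthogonalization to the resulting family, and rescale its members to the norms of the functions $[\phi_k=s]$. Call the results $Z^k_s$, and put $Z^k_s=0$ for the other states. Since the $Z_s$ are orthogonal with squared norms $P(s)$, this is well defined for large $k$, and $Z^k_s\to Z_s$ in $L^2$.

The orthogonal families $([\phi_k=s])_s$ and $(Z^k_s)_s$ have equal norms, so some orthogonal operator $R$ maps the first to the second. Apply Lemma~\ref{lem:walsh} to $R$, and use the encoding $\phi_k\circ\phi$. As $\|z\|_D\le\sum_s|z_s|$ and $\psi$ is balanced, we obtain $v_g(D)\ge\Ex\|Z^k\|_D-\eta|\St|$ for some $g$. Take $k$ large and $\eta$ small, and use the monotonicity in (i).
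\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $g=n-t+1$. By Lemmas~\ref{lem:game} and~\ref{lem:phases}(ii), every device $E$ with $v_g(E)\ge10/9$ satisfies
\begin{equation}\label{eq:lower}
 d(h,E)\ge\frac{v_g(E)}{80\sqrt2}\,2^{(t-n)/2}.
\end{equation}
Since $D$ is nontrivial, $\Gamma(D)\ge2$. Part (i) now follows from Lemma~\ref{lem:phases}(iii), because $0.79\sqrt2>10/9$ and $0.79/(80\sqrt2)>2^{-8}$.

For (ii), choose $j$ with $2^{-\delta j/2}\le0.79$. By Theorem~\ref{thm:cost} and Lemma~\ref{lem:phases}(iii), there is an integer $c$ such that $v_c(D^i)\ge0.79\,\Gamma(D)^{i/2}$ for $1\le i\le j$. Split the $m$ copies into $\lceil m/j\rceil$ groups of size at most $j$. For $g\ge cm$, Lemma~\ref{lem:phases}(i) gives
\[
 v_g(D^m)\ge0.79^{\lceil m/j\rceil}\,\Gamma(D)^{m/2}\ge0.79\cdot2^{m(\kappa(D)-\delta)/2}.
\]
It also gives $v_g(D^m)\ge v_c(D)>10/9$, so \eqref{eq:lower} applies.

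For (iii), we use the notation of Section~\ref{sec:examples}, so that $2^g\le|\set{A}|$. Encode $x\in\F^g$ as $Lx$, where $L$ is a uniformly random $k\times g$ matrix. A predicate $\chi_a$ can be read exactly if $a=L^\top b$ for some nonzero $b\in\set{A}$. For fixed $a$, these events are pairwise independent, and their expected number is $\lambda=(|\set{A}|-1)2^{-g}\ge1/2$. By the second moment inequality, one of them occurs with probability at least $\lambda/(1+\lambda)\ge1/3$. Thus $\beta_g(D)\ge1/3$, and Lemma~\ref{lem:game} completes the proof.
\end{proof}

To express (i) as a bound on the key length, note that storing whether $x=0$ gives $\beta_g(D)\ge2^{1-g}$. An error $\varepsilon<2^{-g_0}$ therefore forces $n-t\ge g_0$. For such $\varepsilon$, every affine family with error at most $\varepsilon$ has
\[
 t\le n-\kappa(D)-2\log(1/\varepsilon)+16 .
\]
By Theorem~\ref{thm:universal}, a uniformly random linear map has error at most $\varepsilon$ whenever this inequality holds without the last term.

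\section{Four-Wise Independent Hashing}
\label{sec:four}

For long keys, a little more independence removes the benefit of choosing the read operation late. The second part of the next theorem is a version of the entropy loss bound of~\cite{RT00}, which we prove in the form needed here.

\begin{theorem}\label{thm:four}
Let $D$ be an ASD.
\begin{enumerate}[(i)]
\item If $h$ is four-wise independent and $t\ge2\sigma(D)-C(D)$, then $d_X(h,D)\le2^{(t+C(D)-H_\infty(X))/2}$.
\item If $D$ is nontrivial and $t\le n-C(D)$, then every hash family satisfies $d(h,D)\ge2^{-7}\cdot2^{(t+C(D)-n)/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $T=2^t$ and $r=2^{C(D)}$. For (i), we may assume that $|\St|=2^{\sigma(D)}$. Let $\theta=\max_xp(x)$, fix an optimal $\phi$, and let $P$ be the distribution of $\phi(X)$. We discard states and blocks of probability zero. Put $u_y=(\diag P)^{-1/2}z_y$ and $M=\sum_yu_yu_y^\top$. Let $E_\pi$ be the orthogonal projection onto the span of the vectors $(\diag P)^{1/2}\one_\B$ for $\B\in\pi$. Its rank is at most $r$, and
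\[
 \Bigl(\sum_y\|z_y\|_\pi\Bigr)^2\le T\sum_y\sum_{\B\in\pi}\frac{z_y(\B)^2}{P(\B)}=T\tr(E_\pi M).
\]
With $\xi_{xx'}=[h(x)=h(x')]-1/T$, we have
\[
 M_{ss'}=\frac1{\sqrt{P(s)P(s')}}\sum_{\phi(x)=s}\ \sum_{\phi(x')=s'}p(x)p(x')\,\xi_{xx'} .
\]
Write $M=M_0+M_1$, where $M_0$ collects the terms with $x=x'$. Since $\sum_{\phi(x)=s}p(x)^2\le\theta P(s)$, we have $M_0\preceq\theta I$. By four-wise independence, the variables $\xi_{xx'}$ belonging to distinct two-element sets $\{x,x'\}$ are centered and uncorrelated, with variance at most $1/T$. Every entry of $M_1$ therefore has second moment at most $2\theta^2/T$. Its Frobenius norm satisfies
\[
 \Ex\|M_1\|_F\le\theta|\St|\sqrt{2/T}\le\theta\sqrt{2r},
\]
by the assumption on $t$. Now $\tr(E_\pi M)\le r\theta+\sqrt r\,\|M_1\|_F$ holds for all $\pi$ simultaneously. Hence $4\,d_X(h,D)^2\le(1+\sqrt2)\,Tr\theta$.

For (ii), it suffices to treat $D=C_r$, where $r\ge2$. Let $\phi$ be a uniformly random function, and put $\lambda=2^n/(Tr)\ge1$. Fix $h$, $y$ and $s$, and consider $V=\sum_x([h(x)=y]-1/T)[\phi(x)=s]$. If $|h^{-1}(y)|\le2^n/(2T)$, then $|\Ex V|\ge\lambda/2$. Otherwise $V$ has variance $v\ge\lambda/16$, and its fourth central moment is at most $v+3v^2\le19v^2$. H\"older's inequality then gives $2\,\Ex|V|\ge\Ex|V-\Ex V|\ge\sqrt{v/19}$. In both cases $\Ex|V|\ge\sqrt\lambda/35$. Summing over $y$ and $s$, and averaging over $h$, we get $d(h,D)\ge1/(70\sqrt\lambda)$.
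\end{proof}

Part (i) depends on $D$ only through $C(D)$ and $\sigma(D)$, so it also covers adaptive products. Combining it with Theorems~\ref{thm:cost}(iii) and~\ref{thm:linear}(ii), with $\delta=(\kappa(D)-C(D))/2$, we obtain the following separation.

\begin{corollary}
Suppose that $D$ is not equivalent to a perfect device. There are $c,\eta>0$ such that, whenever $m\ge1$, $t\ge cm$ and $n-t\ge cm$, every affine family $h$ and every four-wise independent family $h'$ from $\F^n$ to $\F^t$ satisfy
\[
 d(h,D^m)\ge2^{\eta m-8}\,d(h',D^m).
\]
\end{corollary}

A uniformly random affine map over $\F$ is three-wise independent. Hence four cannot be replaced by three in Theorem~\ref{thm:four}(i), even at the price of a universal factor.

For devices without linear reads, our lower bounds in terms of $\kappa$ require $n-t$ to be large. The proof of Lemma~\ref{lem:walsh} iterates an exponential, and it gives no useful value of $g_0$. We leave open how small $g_0$ can be, and what linear hashing loses per copy of a general device when the error is held constant.

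\appendix

\section{Proof of Lemma~\ref{lem:walsh}}
\label{app:walsh}

The proof uses functions of Maiorana--McFarland type~\cite{McF73} and a clock register in the manner of Feynman~\cite{Fey86}.

Call a map $V:L^2(\F^k)\to L^2(\F^g)$ \emph{flat} if $Vf=w\cdot(f\circ\phi)$ for a phase function $w$ and a balanced map $\phi$. Flat maps are isometries and are closed under composition. A \emph{sign operator} $\Lambda$ is multiplication by a $\pm1$-valued function, which we also denote by $\Lambda$. For every flat $V$ and sign operator $\Lambda$, there is a sign operator $\Lambda'$ with $\Lambda'V=V\Lambda$. A unitary operator $U$ is \emph{embeddable} if $WV=V'U$ for some flat maps $V$ and $V'$.

\begin{claim}\label{clm:base}
For every sign operator $\Lambda$ on $L^2(\F^k)$, the operator $W\Lambda W$ is embeddable.
\end{claim}
\begin{proof}
Enumerate $\F^k$ as $x_j$, with $j$ taken modulo $2^k$. For a $2^k$-th root of unity $\zeta$ and $b\in\{0,1\}$, define a function on $\F^k\times\F^k$ by $F_{\zeta,b}(x_j,y)=\zeta^j\chi_{x_{j+b}}(y)$. Summing first over $y$, we find
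\[
 WF_{\zeta,b}(y',x_j)=\zeta^{j-b}\chi_{x_{j-b}}(y').
\]
Thus $F_{\zeta,b}=w\,(-1)^{bq}$ and $WF_{\zeta,b}=\zeta^{-b}w'(-1)^{bq'}$. Here $w$ and $w'$ are phase functions which do not depend on $b$, and the Boolean functions $q=\langle x_j+x_{j+1},y\rangle$ and $q'=\langle x_j+x_{j-1},y'\rangle$ are balanced.

Write $\Lambda=(-1)^\ell$ with $\ell:\F^k\to\{0,1\}$. For $u\in\F^k$, let $j_u$ be the integer $\sum_a\ell(a)\chi_u(a)$, and put $\zeta_u=\theta^{j_u}$, where $\theta$ is a primitive $2^k$-th root of unity. Fourier inversion gives $\sum_{u:\langle a,u\rangle=1}j_u=2^{k-1}(\ell(0)-\ell(a))$, and so
\[
 \prod_{u:\langle a,u\rangle=1}\zeta_u^{-1}=\Lambda(0)\Lambda(a).
\]
Take one copy of the above construction for each $u$, on separate variables and with $\zeta=\zeta_u$. The maps $\phi=\sum_uq_uu$ and $\psi=\sum_uq'_uu$ into $\F^k$ are balanced. Put $w=\prod_uw_u$ and $w'=\Lambda(0)\prod_uw'_u$. The function $w\cdot(\chi_a\circ\phi)=\bigotimes_uF_{\zeta_u,\langle a,u\rangle}$ has Walsh transform $\Lambda(a)\,w'\cdot(\chi_a\circ\psi)$. Since $W\Lambda W\chi_a=\Lambda(a)\chi_a$, the claim follows by linearity.
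\end{proof}

\begin{claim}\label{clm:power}
If $A$ and $\Lambda$ are sign operators and $B=W\Lambda W$, then $(AB)^{2^r}$ is embeddable for all $r\ge0$.
\end{claim}
\begin{proof}
Suppose that $WV=V'U$ with flat $V$ and $V'$. Then $WV'=VU^{-1}$. Choose a sign operator $A'$ with $A'V'=V'A$. We obtain
\[
 (WA'W)V=WV'AU=V(U^{-1}AU).
\]
Composing $V$ with the flat maps which Claim~\ref{clm:base} provides for $WA'W$, we see that $U^{-1}AU$ is embeddable. Hence all the involutions $B_0=B$ and $B_{r+1}=B_rAB_r$ are embeddable. So is $AB_r=(AB)^{2^r}$, because $A$ can be absorbed into a flat map.
\end{proof}

Let $G$ be the reflection $Gf=f-2\,\Ex f$. It has the form $W\Lambda W$.

\begin{claim}\label{clm:dense}
For $k\ge3$, the products $\Lambda_pG\cdots\Lambda_1G$, with $p$ even and sign operators $\Lambda_j$, are dense in the orthogonal group of the real functions on $\F^k$.
\end{claim}
\begin{proof}
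These products contain the group generated by all $\Lambda$ and $G\Lambda G$, and hence the reflections in the vectors $e_x$ and $Ge_y$. The angle between two such vectors has cosine $[x=y]-2^{1-k}$. The only rational cosines of rational fractions of a full turn are $0,\pm\frac12,\pm1$~\cite{Niv56}. The product of the two reflections is therefore a rotation of infinite order, and the closure of the group contains all rotations of the plane spanned by $e_x$ and $Ge_y$. Its Lie algebra thus contains all matrices $e_x(Ge_y)^\top-(Ge_y)e_x^\top$, which span the skew-symmetric matrices. So the closure contains the special orthogonal group, as well as a reflection.
\end{proof}

We now prove the lemma. Add one variable, and extend $R$ by letting it act as before on the functions $f\otimes\chi_1$ and as the identity on the functions $f\otimes\chi_0$. The map $f\mapsto f\otimes\chi_1$ is flat. We may therefore assume that $k\ge3$ and that $R$ fixes the constants, so that $R$ commutes with $G$. By Claim~\ref{clm:dense}, some $R'=\Lambda_pG\cdots\Lambda_1G$ with $p$ even is within $\eta/2$ of $R$ in operator norm. Then so is $GR'G$.

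Choose $T=2^r>p$ with $4p/T\le\eta^2/2$. Enumerate $\F^r$ as $u_j$, with $j$ taken modulo $T$, and put $\Lambda_j=I$ for $p<j\le T$. For $u,v\in\F^r$, let $\omega_{u,v}(x,y)=[x=u]\chi_{u+v}(y)$ on $\F^r\times\F^r$. Let $B'$ be the operator which maps $f(x)\chi_b(y)$ to $f(x+b)\chi_b(y)$. It multiplies every character by a sign, and $B'\omega_{u,v}=\omega_{v,u}$.

On $\F^r\times\F^r\times\F^k$, let $B=B'\otimes G$, and let $A$ be the sign operator whose value at $(u_j,y,s)$ is $\chi_{u_{j-1}+u_{j+1}}(y)\Lambda_j(s)$. Writing $\omega_j=\omega_{u_j,u_{j+1}}$, we have
\[
 AB(\omega_j\otimes f)=\omega_{j+1}\otimes\Lambda_{j+1}Gf .
\]
Hence $(AB)^T(\omega_j\otimes f)=\omega_j\otimes R_jf$ for orthogonal operators $R_j$. For $p\le j<T$, we have $R_j=G^{j-p}R'G^{T-j}$, which is $R'$ or $GR'G$.

The supports of the $\omega_j$ partition $\F^r\times\F^r$ into equal parts, and $\sum_j\omega_j$ has values $\pm1$. The map $V_0f=(\sum_j\omega_j)\otimes f$ is therefore flat, and
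\[
 \|(AB)^TV_0f-V_0Rf\|^2=\frac1T\sum_{j=0}^{T-1}\|R_jf-Rf\|^2\le\Bigl(\frac{\eta^2}4+\frac{4p}T\Bigr)\|f\|^2\le\eta^2\|f\|^2 .
\]
By Claim~\ref{clm:power}, there are flat maps with $WV=V'(AB)^T$. Then $VV_0$ and $V'V_0$ are flat, and $\|WVV_0f-V'V_0Rf\|\le\eta\|f\|$, as required. \qed

\end{document}
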